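# Optimal Confidence Intervals for the Number of Components in Factor Analysis and Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jha and Barnett (2022) proposed a confidence interval for the number $r$ of components in a Gaussian factor model. Their bound on its coverage error decays polynomially, and it requires unit noise variances and component strengths of order at least $p^{1+\delta}$. We find the smallest possible coverage error, to first order in the exponent, and construct a two-sided interval that attains it. The $p$ noise variances may be unknown and unequal, provided the loadings have small leverage. The number of components may be $o(n)$, and their strengths need only exceed a given constant above the phase transition. The interval has at least its nominal coverage at every sample size, and both endpoints are asymptotically optimal. The best error of an interval that shrinks to $\{r\}$ is $e^{-nb+o(n)}$. The best error of a set of at most $\ell$ integers is $e^{-n\ell c+o(n)}$. The constants $b$ and $c$ are explicit, and knowing the noise variances does not improve them.

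## 1 Introduction

### 1.1 Motivation

A confidence interval for the number of components tells the analyst which dimensions to try in factor analysis (FA) or principal component analysis (PCA). Its lower limit guards against fitting noise, and its upper limit guards against discarding signal.

Jha and Barnett (2022) [1] built such an interval by subsampling an $n\times p$ data matrix. With their recommended subsample size and $K$ replications, their Coverage Accuracy theorem bounds the difference between actual and nominal coverage by
$$O(K^{-1/2})+o(rn^{-1/3}).\tag{1}$$
They assume Gaussian scores, standard Gaussian noise, and strengths of order at least $p^{1+\delta}$.

Coverage can always be increased by lengthening an interval. We therefore ask how small the error can be for a given length, and whether weak components or unknown noise variances change the answer.

### 1.2 Existing methods for estimating the number of components

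One group of methods gives point estimates. It includes the information criteria of Bai and Ng (2002) [2], the parallel analysis of Dobriban and Owen (2019) [3], and the thresholding rule of Fan, Guo, and Zheng (2022) [4]. Landa and Kluger (2023) [5] rescale the data to equalize unknown noise variances. Recent estimators use Edgeworth corrections (Wei, Hu, and Bai (2025) [6]), a bootstrap of the spectral edge (Ding, Hu, and Xie (2026) [7]), or ranks (Jha (2026) [8]).

A second group gives tests, which lead to lower confidence limits. Examples are Onatski (2009) [9], Choi, Taylor, and Tibshirani (2017) [10], and Hong, Sheng, and Dobriban (2020) [11].

Two-sided intervals appear in [1] and in Ke, Ma, and Lin (2023) [12], who model the noise variances by a gamma distribution. To our knowledge, these works give neither guaranteed two-sided coverage in finite samples with arbitrary unknown variances nor the optimal coverage error.

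### 1.3 Other related works

1. Bianchi, Debbah, Maïda, and Najim (2011) [13] computed the error exponents of a largest-eigenvalue test of zero against one component in complex white noise. This is the closest precedent for our exponents.

2. Guionnet and Maïda (2005) [14] found the asymptotics of rank-one spherical integrals. Guionnet and Husson (2022) [15] treated fixed rank and deduced large deviations for spiked matrices. Our two rate functions are known from this literature. Husson and Ko (2022) [16] treated rank $r=o(n)$, with error $o(rn)$ in the logarithm. We need error $o(n)$ for the ratio of consecutive ranks, and prove this in Lemma 3.3. The use of these integrals as likelihood ratios follows Onatski, Moreira, and Hallin (2013) [17].

3. Our converse arguments use the change of measure familiar from order estimation; see Finesso, Liu, and Narayan (1996) [18]. The gain from allowing an occasional inconclusive answer parallels erasure and list decoding in Forney (1968) [19].

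4. Semidefinite programs and leverage conditions occur in minimum trace factor analysis; see Saunderson, Chandrasekaran, Parrilo, and Willsky (2012) [20]. We use a different program, designed to bound the noise variances from above.

### 1.4 Overview

We observe
$$X=F\Lambda^\top+E\Psi^{1/2},\tag{2}$$
where $F$ is an $n\times r$ score matrix, $\Lambda$ is a $p\times r$ loading matrix, $E$ is standardized noise, and $\Psi$ is an unknown diagonal matrix. The *strengths* $\theta_1\ge\dots\ge\theta_r$ are the eigenvalues of $\Lambda^\top\Psi^{-1}\Lambda$. Spiked PCA is the case $\Psi=\sigma^2I$.

Suppose that $p/n\to\gamma$, that $\theta_r\ge\theta>\sqrt\gamma$, and that the loadings have vanishing leverage. Our main result, Theorem 3.7, identifies the best error exponent of an interval that shrinks to $\{r\}$ as
$$b=\frac12\left[(1-\gamma)\log\frac{1+\theta}{1+\sqrt\gamma}+\gamma\log\frac{\theta}{\sqrt\gamma}-\frac{(1+\sqrt\gamma)(\theta-\sqrt\gamma)}{1+\theta}\right].\tag{3}$$
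It also gives the best exponent for every fixed length.

The main difficulty is $\Psi$. On events of probability $e^{-O(n)}$, the realized noise variance of a column can be wrong by a constant factor, and such events determine the answer. A consistent estimate of $\Psi$ is therefore not enough. We use an estimate that satisfies deterministic bounds, however strong the components are.

*Organization of the paper.* Our contributions are i) a two-sided interval with finite-sample coverage under unknown variances, ii) the optimality of its endpoints, and iii) the optimal coverage error at each length. Section 2 describes the method and Section 3 states the results. Section 4 discusses their scope. The longer proofs are in the Appendix.

## 2 Methods

### 2.1 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $E_j$ for column $j$ of $E$, and $S=X^\top X/n$. Eigenvalues are listed in decreasing order and continued by zeros. Let $H$ be the orthogonal projection onto the column space of $\Psi^{-1/2}\Lambda$.

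- **A.1** (*Normality*) $F$ and $E$ are independent, with independent $N(0,1)$ entries. The matrix $\Lambda$ has rank $r$, and $\Psi=\operatorname{diag}(\psi_j)$ with $\psi_j>0$.
- **A.2** (*Leverage*) $\max_jH_{jj}\le h$, where $1/p\le h\le1/4$ and $hp<n$.
- **A.3** (*Signal strength*) Every strength is at least $\theta$, where $\theta>\sqrt{p/n}$.

Let $\mathcal P$ be the class of these models. Since $\operatorname{tr}H=r$, they satisfy $r\le R:=\lfloor hp\rfloor$. An unknown mean can be removed by an orthogonal transformation of the rows, at the cost of one observation.

An upper limit needs restrictions like A.2 and A.3. A very weak component barely changes the distribution, and a component that loads on one variable can be absorbed into $\Psi$. Asymptotic statements also use:

- **A.4** (*Asymptotic regime*) $p/n\to\gamma\in(0,\infty)$, $\theta>\sqrt\gamma$ is fixed, $h\to0$, and $nh/\log n\to\infty$.

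For $t\ge\sqrt\gamma$, put $\rho(t)=(1+t)(1+\gamma/t)$. This increases from $x_+=(1+\sqrt\gamma)^2$. Define
$$a(t)=\frac12\left[t-\frac\gamma t+(1-\gamma)\log\frac{t+\gamma}{1+t}-(1+\gamma)\log t+\gamma\log\gamma\right].$$
For $x=\rho(t)$, set
$$J^+(x)=a(t),\qquad J^-(x)=\frac12\int_{\sqrt\gamma}^{\theta}\frac{(\rho(v)-x)_+}{(1+v)^2}\,dv.$$
Then $J^+(x_+)=0$ and $J^-(x_+)=b$. Extend both functions as constants on $[0,x_+]$, and put $J^+(\infty)=\infty$ and $J^-(\infty)=0$. Differentiation gives
$$a'(t)=\frac{(t^2-\gamma)^2}{2t^2(1+t)(t+\gamma)},\qquad \frac{\partial b}{\partial\theta}=\frac{(\theta-\sqrt\gamma)^2}{2\theta(1+\theta)^2},$$
so $a(\theta)>b>0$. At $x=\rho(t)>x_+$,
$$(J^+)'(x)=\frac12\Big(\frac t{1+t}-\frac\gamma{t+\gamma}\Big),\qquad (J^-)'(x)=-\frac12\Big(\frac\theta{1+\theta}-\frac t{1+t}\Big)_+.$$
Thus $J^+$ is nondecreasing, $J^-$ is nonincreasing, and both are convex on $[x_+,\infty)$. They cross at a unique $x_*\in(x_+,\rho(\theta))$. Define
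$$c=J^+(x_*)=J^-(x_*)\in(0,b).\tag{4}$$

The algorithm evaluates these quantities at $\gamma=p/n$. They are jointly continuous in $(\gamma,\theta,x)$, so under A.4 this changes them by $o(1)$ on bounded sets.

### 2.2 Estimator of the noise variances

Let $\tau=h^{-1/2}$ and define
$$\hat\psi_j=\max\big\{M_{jj}:\ 0\preceq M\preceq S,\ \ M\preceq\tau\operatorname{diag}(M)\big\}.\tag{5}$$
This is a semidefinite program. It finds the largest variance that variable $j$ can have in a part of $S$ whose correlation matrix has norm at most $\tau$.

Let $\hat\lambda$ be the eigenvalue sequence of $\hat\Psi^{-1/2}S\hat\Psi^{-1/2}$, where $\hat\Psi=\operatorname{diag}(\hat\psi_j)$. If some $\hat\psi_j=0$, put $\hat\lambda_1=\dots=\hat\lambda_p=\infty$.

### 2.3 Interval algorithm

For an integer $w\ge1$, define
$$T_k^+(\lambda)=\sum_{j=k+1}^{k+w}J^+(\lambda_j),\qquad T_k^-(\lambda)=\sum_{j=\max(1,k-w+1)}^{k}J^-(\lambda_j).$$
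The first statistic is evidence that $k$ is too small, and is nonincreasing in $k$. The second is evidence that $k$ is too large, and is nondecreasing in $k$.

**Algorithm 1.**

1. Input $X,\theta,h,w$ and critical values $q_k^\pm$.
2. Compute $\hat\Psi$ and $\hat\lambda$.
3. Let $L$ be the smallest $k\in\{0,\dots,R\}$ with $T_k^+(\hat\lambda)\le q_k^+$, or $R+1$ if there is none.
4. Let $U$ be the largest $k\in\{1,\dots,R\}$ with $T_k^-(\hat\lambda)\le q_k^-$, or $0$ if there is none.
5. Return the set $[L,U]$ of integers, which is empty if $L>U$.

### 2.4 Choice of the critical values

Let $\nu$ be the eigenvalues of the Gram matrix of $p$ independent uniform unit vectors in $\mathbb R^{n-k}$. Put
$$\pi_k^+(z)=P\big(\nu_1>\tau\ \text{ or }\ T_0^+(\nu)>z\big).$$

For a parameter $y>0$, put
$$d=\big\lfloor\min(h^{-1/2},y/\sqrt n)\big\rfloor,\qquad \kappa=h^{1/2}+\frac{h^{1/4}}{1-h^{1/4}},$$
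$$\eta_0=\sqrt{\frac2n\Big(\log p+\frac y{d+1}\Big)},\qquad \eta=\eta_0+\kappa\Big(1+\sqrt{p/n}+\sqrt{2y/n}\Big).$$
Let $\lambda^*$ be the sample covariance eigenvalues of $n$ centered Gaussian vectors in $\mathbb R^{p-d}$ whose covariance has $k$ eigenvalues $1+\theta(1-dh)$ and all others $1$. (The bounds on $h$ give $R+d\le p$.) Put
$$\pi_k^-(z)=\binom pd\,P\Big(T_k^-\big(\lambda^*/(1+\eta)^2\big)>z\Big)+2e^{-y}.$$

Neither function involves unknown parameters. *Algorithm 1 at level $\alpha$* uses $y=\log(8/\alpha)$ and
$$q_k^\pm=\inf\{z\ge0:\pi_k^\pm(z)\le\alpha/2\},\qquad \inf\emptyset=\infty.\tag{6}$$

## 3 Theoretical results

We first bound the distributions of our statistics by $\pi_k^\pm$. We then compute the tails of $\pi_k^\pm$ and show that no procedure does better.

### 3.1 Removing the unknown variances

Suppose $r<n$. Let $\Pi$ project onto an $(n-r)$-dimensional subspace, chosen as a function of $F$, that is orthogonal to the columns of $F$. Let $C$ be the Gram matrix of the vectors $\Pi E_j/|\Pi E_j|$.

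**Lemma 3.1.** *(i) If $\|C\|\le\tau$, then $\hat\psi_j\ge\psi_j|\Pi E_j|^2/n$ for all $j$.*

*(ii) Under A.2, $(\hat\psi_j/\psi_j)^{1/2}\le(|E_j|+\kappa\|E\|)/\sqrt n$ for all $j$.*

**Proof.** The program (5) is equivariant under rescaling of the columns, so take $\Psi=I$. For (i), the matrix $M=X^\top\Pi X/n=E^\top\Pi E/n$ is feasible.

For (ii), let $M$ be feasible. Write $|v|_M=(v^\top Mv)^{1/2}$ and $m=\max_jM_{jj}^{1/2}$, and let $e_j$ be a coordinate vector. We have $X(I-H)=E(I-H)$ and $|He_j|^2\le h$. The two constraints in (5) give
$$M_{jj}^{1/2}\le|(I-H)e_j|_M+|He_j|_M\le n^{-1/2}|E(I-H)e_j|+h^{1/4}m.$$
Maximizing over $j$ yields $m\le n^{-1/2}\|E\|/(1-h^{1/4})$. Substitute this back and use $|E(I-H)e_j|\le|E_j|+h^{1/2}\|E\|$. ∎

**Proposition 3.2.** *Assume A.1 and let $z\ge0$.*

*(i) If $r<n$, then $P(T_r^+(\hat\lambda)>z)\le\pi_r^+(z)$. This remains true for any score matrix $F$ independent of $E$.*

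*(ii) If A.2 holds, $1\le k\le r$ and $\theta_k\ge\theta$, then $P(T_k^-(\hat\lambda)>z)\le\pi_k^-(z)$ for every $y>0$.*

**Proof.** See the Appendix.

### 3.2 The likelihood ratio of one more component

For a positive semidefinite matrix $A$ and $\mathbf t=(t_1,\dots,t_\ell)$, define
$$Z_{\mathbf t}(A)=\prod_{i}(1+t_i)^{-n/2}\ \mathbb E\exp\Big(\frac n2\sum_i\frac{t_i}{1+t_i}u_i^\top Au_i\Big),$$
where $(u_i)$ is a uniformly random orthonormal frame. At a sample covariance matrix, this is the likelihood ratio of randomly oriented components with strengths $\mathbf t$ against white noise. Write $Z_{k,t}$ when there are $k$ strengths equal to $t$, and let $Z_{0,t}=1$.

Let $\mu$ be the Marchenko–Pastur law with ratio $\gamma$. Call a sequence $(A_n)$ of positive semidefinite matrices *regular* if $\dim A_n/n\to\gamma$, the norms are bounded, and the empirical spectral distributions converge to $\mu$. For $t\ge\sqrt\gamma$ and $x\ge x_+$, define
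$$2G_t(x)=\frac{tx}{1+t}-\log(1+t)-\gamma-\gamma\log\frac{t}{\gamma(1+t)}-\gamma\int\log(x-u)\,d\mu(u),\tag{7}$$
and put $G_t(x)=G_t(x_+)$ for $x<x_+$.

**Lemma 3.3.** *Let $(A_n)$ be regular, with eigenvalues $\lambda_j$.*

*(i) For fixed $t_1,\dots,t_\ell\ge\sqrt\gamma$, we have $n^{-1}\log Z_{\mathbf t}(A_n)\ge\sum_iG_{t_i}(\lambda_i)-o(1)$.*

*(ii) If $1\le k=o(n)$ and $t_n\to t>\sqrt\gamma$, then*
$$\frac1n\log\frac{Z_{k,t_n}(A_n)}{Z_{k-1,t_n}(A_n)}=G_t(\lambda_k)+o(1).$$

**Proposition 3.4.** *Assume A.4. Fix $w$ and $z>0$, and let $y=O(n)$. Then*
$$\max_{0\le k\le R}\pi_k^+(z)\le e^{-nz+o(n)},\qquad \max_{1\le k\le R}\pi_k^-(z)\le e^{-nz+o(n)}+2e^{-y}.$$

**Proofs.** See the Appendix.

### 3.3 Coverage Probability

Let $r_\theta$ be the number of strengths that are at least $\theta$.

**Theorem 3.5 (Finite-sample coverage).** *Run Algorithm 1 at level $\alpha\in(0,1)$. Under A.1, $P(L>r)\le\alpha/2$. Under A.1 and A.2, $P(U<r_\theta)\le\alpha/2$. In particular, at every sample size,*
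$$\inf_{\mathcal P}P(L\le r\le U)\ge1-\alpha.$$

**Proof.** If $L>r$, then $r\le R$ and $T_r^+(\hat\lambda)>q_r^+$. If $U<r_\theta$, then $1\le r_\theta\le R$ and $T_{r_\theta}^-(\hat\lambda)>q_{r_\theta}^-$. Apply Proposition 3.2, using (6) and the right continuity of $\pi_k^\pm$. ∎

The next theorem shows which values a confidence set can exclude. Define
$$\Delta(k)=\sum_{j=k+1}^ra(\theta_j)\quad(k\le r),\qquad \Delta(k)=(k-r)\,b\quad(k>r).$$

**Theorem 3.6 (Optimal endpoints).** *Assume A.4, and let $n^{-1}\log(1/\alpha)\to\beta\in[0,\infty)$.*

*(i) Fix $w>\beta/b$ and $\varepsilon>0$. Algorithm 1 at level $\alpha$ satisfies*
$$\inf_{\mathcal P}P\big(\Delta(k)\le\beta+\varepsilon\text{ for all }k\in[L,U]\big)\to1.$$

*(ii) Let $\mathcal C$ be any confidence set, possibly randomized, with coverage at least $1-\alpha$ at the models in $\mathcal P$ that have $\Psi=I$. Let $P_0$ be any sequence of such models, with $r_0$ components and leverage at most $h/2$. Fix $\ell\ge1$. Let $P_{\mathbf t}$ be obtained by adding components with loadings $\sqrt{t_i}\,u_i$, where $u_1,\dots,u_\ell$ is a uniformly random orthonormal frame orthogonal to the existing loadings.*

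- *(a) If $\ell b<\beta$, then $P_0(r_0+\ell\in\mathcal C)\to1$.*
- *(b) If $t_1\ge\dots\ge t_\ell\ge\theta$ are fixed and $\sum_ia(t_i)<\beta$, then $P_{\mathbf t}(r_0\in\mathcal C)\to1$.*

**Proof.** See the Appendix.

Our interval thus excludes the values with $\Delta(k)>\beta$, while a valid competitor must keep those with $\Delta(k)<\beta$, even if it knows $\Psi$. For the upper endpoint this comparison holds model by model. For the lower endpoint it holds on average over the directions of the weakest components.

**Theorem 3.7 (Optimal coverage accuracy).** *Assume A.4, and let $b$ and $c$ be as in (3) and (4).*

*(i) If $0<\beta<b$, Algorithm 1 with $w=1$ at level $e^{-n\beta}$ satisfies*
$$\sup_{\mathcal P}P(r\notin[L,U])\le e^{-n\beta}\ \text{ for every }n,\qquad \inf_{\mathcal P}P(L=U=r)\to1.$$
*If $\beta>b$, no confidence set has this error bound and equals $\{r\}$ with probability tending to one uniformly over $\mathcal P$.*

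*(ii) Fix $\ell\ge1$. Then*
$$\inf_{\mathcal C}\ \sup_{\mathcal P}P(r\notin\mathcal C)=e^{-n\ell c+o(n)},$$
*where $\mathcal C$ ranges over all confidence sets with at most $\ell$ elements. Algorithm 1 with $w=\ell$ and $q_k^\pm=\ell c-1/n$ attains this rate.*

*Both impossibility statements remain true when $\Psi=I$ is known.*

**Proof.** See the Appendix.

### 3.4 Comparison with the existing approaches

**Remark 3.8.** When $\Psi$ is known, as in [1], the leverage condition can be dropped. Take any bound $R=o(n)$ on $r$, and set $\hat\Psi=\Psi$, $\tau=\infty$ and $d=\eta=0$. Let $\nu$ be the eigenvalues of $Y^\top Y/n$, where $Y$ is an $(n-k)\times p$ standard Gaussian matrix. Proposition 3.2 then follows without Lemma 3.1, and the other proofs carry over. The converses need only $r_0+\ell\le R$.

The following table compares the two results.

| | Jha and Barnett [1] | Theorem 3.7 |
|---|---|---|
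| Noise variances | equal to one | known, or unknown under A.2 |
| Smallest strength | of order $p^{1+\delta}$ | any fixed $\theta>\sqrt\gamma$ |
| Range of $r$ | up to order $n^{1/3}$ | $o(n)$ |
| Coverage error | bound (1) | exponential, with optimal exponent |

**Remark 3.9.** Bound (1) also penalizes coverage above the nominal level. For a literal comparison, take the interval in Theorem 3.7(i) and independently replace it by the empty set with probability $\alpha$. Its coverage then differs from $1-\alpha$ by at most $e^{-n\beta}$.

**Remark 3.10.** The scale $\log(1/\alpha)\approx nb$ includes ordinary confidence levels when components are weak. The values $n=1500$, $\gamma=1/2$ and $\theta=1$ occur in the simulations of [1]. They give $nb\approx1.8$, whereas $\log(1/0.05)\approx3.0$.

## 4 Discussion

We have determined the first-order trade-off between length and coverage error for confidence intervals for the number of components. Under vanishing leverage, neither unknown noise variances nor $o(n)$ further components of arbitrary strength affect it.

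The optimality results assume Gaussian data and a fixed distance from the phase transition. They do not identify the $e^{o(n)}$ factors, and we have not studied the method numerically. The critical values (6) may be conservative at moderate $n$ and are hard to simulate at very small $\alpha$. By Propositions 3.2 and 3.4, replacing them by a constant $\beta>0$ still gives error at most $e^{-n\beta+o(n)}$.

## Appendix

### A. Results used from the literature

**Gaussian bounds.** For an $n\times p$ standard Gaussian matrix and $s\ge0$, each of the events $\{\|E\|>\sqrt n+\sqrt p+s\}$ and $\{|E_j|>\sqrt n+s\}$ has probability at most $e^{-s^2/2}$ [21]. If $p/n\to\gamma$, the spectral distribution of $E^\top E/n$ lies outside a fixed weak neighborhood of $\mu$ with probability at most $e^{-c_0n^2}$, for some $c_0>0$ and all large $n$ [22].

**Spiked eigenvalues** [23]. Suppose the population eigenvalues are $1+t_1,\dots,1+t_\ell,1,\dots,1$, with fixed $t_1\ge\dots\ge t_\ell>\sqrt\gamma$. The $i$th sample eigenvalue converges in probability to $\rho(t_i)$ for $i\le\ell$, and to $x_+$ for fixed $i>\ell$.

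**Spherical integrals.** Let $(A_n)$ be regular, of dimension $N$, with its $\ell$ largest eigenvalues converging to $x_1\ge\dots\ge x_\ell$. Let $\vartheta_1\ge\dots\ge\vartheta_\ell$ satisfy $\vartheta_i\ge\int(x_i-u)^{-1}d\mu(u)$. Then
$$\frac1N\log\mathbb E\,e^{\frac N2\sum_i\vartheta_iu_i^\top A_nu_i}\to\frac12\sum_i\Big[\vartheta_ix_i-1-\log\vartheta_i-\int\log(x_i-u)\,d\mu(u)\Big].\tag{8}$$
This is due to [14] for $\ell=1$ and to [15] for fixed $\ell$. We use $\ell>1$ only in Theorem 3.6(ii)(b), where there are exactly $\ell$ outliers.

We record some consequences. The Marchenko–Pastur equation gives $\int(\rho(v)-u)^{-1}d\mu(u)=1/(v+\gamma)$ for $v\ge\sqrt\gamma$. Hence $\vartheta=t/(\gamma(1+t))$ is admissible in (8) whenever $t\ge\sqrt\gamma$, and $G_t$ is nondecreasing. The left side of (8) is Lipschitz in $\vartheta$. Passing to subsequences therefore gives, for every regular sequence and $t_n\to t\ge\sqrt\gamma$,
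$$n^{-1}\log Z_{1,t_n}(A_n)=G_t(\lambda_1(A_n))+o(1).\tag{9}$$

Integrating the Stieltjes transform from infinity gives
$$\gamma\int\log(\rho(v)-u)\,d\mu(u)=\log v+\gamma/v+(\gamma-1)\log(v+\gamma).$$
Substitution in (7) yields $G_v(\rho(v))=a(v)$. Also $\partial_tG_t(x)=(x-\rho(t))/(2(1+t)^2)$ for $x\ge x_+$. Thus, at $x=\rho(v)$,
$$J^+(x)-G_\theta(x)=\frac12\int_v^\theta\frac{\rho(t)-x}{(1+t)^2}\,dt.$$
It follows that
$$J^+-G_\theta\ge J^-\ \text{ on }[0,\infty),\qquad\text{with equality on }[0,\rho(\theta)].\tag{10}$$
In particular, $G_\theta(x_+)=-b$ and $G_\theta(x_*)=0$.

### B. Proof of Proposition 3.2

By scale equivariance, take $\Psi=I$.

(i) Given $F$, the eigenvalues of $C$ have the law of $\nu$ with $k=r$. Let $M=E^\top\Pi E/n$. If $\|C\|\le\tau$, Lemma 3.1(i) shows that $\hat\Psi^{-1/2}M\hat\Psi^{-1/2}=\Omega C\Omega$ for a diagonal matrix $\Omega$ with $\|\Omega\|\le1$. Since $S-M$ has rank at most $r$, Weyl's inequality gives
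$$\hat\lambda_{r+j}\le\lambda_j(\Omega C\Omega)\le\lambda_j(C).$$
The claim follows because $J^+$ is nondecreasing. The distribution of $F$ was not used.

(ii) The probability that more than $d$ columns satisfy $|E_j|>\sqrt n(1+\eta_0)$ is at most $(pe^{-n\eta_0^2/2})^{d+1}=e^{-y}$. The probability that $\|E\|>\sqrt n+\sqrt p+\sqrt{2y}$ is also at most $e^{-y}$.

Outside these two events, Lemma 3.1(ii) provides a set $D$ of $d$ columns such that $\hat\psi_j\le(1+\eta)^2$ for $j\notin D$. Let $X_{-D}$ omit these columns. If $\hat\Psi$ is invertible, then $X\hat\Psi^{-1}X^\top\succeq(1+\eta)^{-2}X_{-D}X_{-D}^\top$, so
$$\hat\lambda_j\ge(1+\eta)^{-2}\lambda_j(X_{-D}X_{-D}^\top/n)\quad\text{for all }j.\tag{11}$$
Otherwise (11) holds by our convention.

Now fix a deterministic $D$ of size $d$. Write $\Lambda=VB$ with $V^\top V=I_r$. The rows of $V$ indexed by $D$ have total squared norm at most $dh$. Deleting these rows of $\Lambda$ therefore gives
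$$\Lambda_{-D}^\top\Lambda_{-D}\succeq(1-dh)\Lambda^\top\Lambda.$$
So the covariance of a row of $X_{-D}$ has eigenvalues $\sigma_i\ge1$, of which the first $k$ are at least $1+\theta(1-dh)$.

The matrix $X_{-D}X_{-D}^\top$ has the law of $\sum_i\sigma_ig_ig_i^\top$, with independent standard Gaussian vectors $g_i$. Lowering the $\sigma_i$ couples the eigenvalues of $X_{-D}X_{-D}^\top/n$ so that they dominate $\lambda^*$. Since $J^-$ is nonincreasing, (11) and a union bound over $D$ finish the proof. ∎

### C. Proof of Lemma 3.3

By interlacing, regularity is preserved by compression to a subspace of codimension $o(n)$. It is also preserved by lowering $o(n)$ eigenvalues to other nonnegative values. Statement (9) holds uniformly over such compressions, since we may choose a worst subspace for each $n$.

*Lower bounds.* Condition on $u_1,\dots,u_{k-1}$, with span $V$. Then $u_k$ is uniform on the unit sphere of $V^\perp$. The compression of $A_n$ to $V^\perp$ has largest eigenvalue at least $\lambda_k$. If the $k$th strength tends to $t$, then by (9) and monotonicity, integrating out the $k$th component contributes a factor of at least $\exp\{nG_t(\lambda_k)-o(n)\}$, uniformly in $V$. This proves the lower bound in (ii). Applying it $\ell$ times proves (i).

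*Upper bound in (ii).* Let $m$ bound $\|A_n\|$. Let $\Gamma$ project onto $k-1$ leading eigenvectors of $A_n$, and obtain $A_n'$ by lowering their eigenvalues to $\lambda_k$. Then $A_n\preceq A_n'+m\Gamma$.

Because the strengths are equal, the integrand of $Z_{k,t_n}$ depends only on $W=\operatorname{span}(u_1,\dots,u_k)$. Given $W$, the vector $u_k$ is uniform on its unit sphere. By dimension counting, $W$ contains a unit vector annihilated by $\Gamma$.

Fix $\varepsilon\in(0,1)$. The sphere of $W$ can be covered by at most $(3/\varepsilon)^k$ caps of radius $\varepsilon$, so every such cap has probability at least $(\varepsilon/3)^k$. Hence
$$P(|\Gamma u_k|\le\varepsilon\mid W)\ge(\varepsilon/3)^k.$$
We may therefore insert the indicator of $\{|\Gamma u_k|\le\varepsilon\}$ into the integral at the cost of a factor $(3/\varepsilon)^k$. On this event, $u_k^\top A_nu_k\le u_k^\top A_n'u_k+m\varepsilon^2$.

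Make this replacement, drop the indicator, and condition on $u_1,\dots,u_{k-1}$. The compression of $A_n'$ to $V^\perp$ has largest eigenvalue at most $\lambda_k$. By (9),
$$Z_{k,t_n}\le(3/\varepsilon)^k\,e^{nm\varepsilon^2/2}\,e^{nG_t(\lambda_k)+o(n)}\,Z_{k-1,t_n}.$$
Since $k=o(n)$ and $\varepsilon$ is arbitrary, the result follows. ∎

### D. Proof of Proposition 3.4

It suffices to treat an arbitrary sequence $k=o(n)$. Let $N/n\to\gamma$ and $\theta'_n\to\theta$. Let $Q_k$ be the law of an $N\times N$ sample covariance matrix with unit noise and $k$ uniformly oriented components of strength $\theta'_n$. Then $dQ_k/dQ_0=Z_{k,\theta'_n}$. Write $\lambda$ for the eigenvalues. We first prove that, for every fixed $w$ and $z>0$,
$$Q_k(T_k^\pm(\lambda)\ge z)\le e^{-nz+o(n)}.\tag{12}$$

*Step 1: a regular event.* The data matrix is a rank-$k$ perturbation of a standard Gaussian matrix, and its norm is at most $\sqrt{1+\theta'_n}$ times the norm of that matrix. Let $\mathcal R$ be the event that $\lambda_1\le m$ and that the spectral distribution is within Lévy distance $\varepsilon_n$ of $\mu$.

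By the Gaussian bounds, we can choose a constant $m$ and $\varepsilon_n\to0$ so that $Q_j(\mathcal R^c)\le e^{-nz}$ for all $j\le k$ and large $n$. Every sequence of matrices chosen from $\mathcal R$ is regular, so Lemma 3.3 holds uniformly on $\mathcal R$.

*Step 2: the statistic $T^+$.* Compress to the orthogonal complement of the $k$ loading vectors. This gives a white sample covariance matrix of dimension $N-k$, whose $j$th eigenvalue is at least $\lambda_{k+j}$. It therefore suffices to treat $k=0$.

Given $\varepsilon>0$, the identity $G_v(\rho(v))=J^+(\rho(v))$ and continuity give a finite set $\mathcal T\subset[\sqrt\gamma,\infty)$ with $\max_{t\in\mathcal T}G_t\ge J^+-\varepsilon$ on $[0,m]$. On $\mathcal R\cap\{T_0^+\ge z\}$, Lemma 3.3(i) gives
$$\max_{\mathbf t\in\mathcal T^w}Z_{\mathbf t}\ge e^{n(z-w\varepsilon)-o(n)}.$$
Each $Z_{\mathbf t}$ has mean one under $Q_0$. Markov's inequality, followed by $\varepsilon\to0$, proves (12) for $T^+$.

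*Step 3: the statistic $T^-$.* Put $\ell=\min(w,k)$ and $Y=\sum_{j=k-\ell+1}^kJ^+(\lambda_j)$. On $\mathcal R$, Lemma 3.3(ii) and (10) give
$$dQ_k/dQ_{k-\ell}\le\exp\{nY-nT_k^-+o(n)\}.$$
Therefore
$$Q_k(T_k^-\ge z,\ \mathcal R)\le e^{-nz+o(n)}\,\mathbb E_{Q_{k-\ell}}\big[e^{nY};\mathcal R\big].$$
The variable $Y$ is bounded on $\mathcal R$. By Step 2, $Q_{k-\ell}(Y\ge v)\le e^{-nv+o(n)}$ for each fixed $v\ge0$. Cutting the range of $Y$ into finitely many intervals of length $\varepsilon$ bounds the expectation by $e^{n\varepsilon+o(n)}$. This proves (12) for $T^-$.

By uniform continuity on bounded sets, (12) remains true if $\lambda$ is multiplied by a deterministic factor $1+o(1)$, or if $J^\pm$ are evaluated at $p/n$.

*Step 4: the function $\pi_k^+$.* Multiply the $p$ unit vectors defining $\nu$ by independent lengths distributed as $(\chi^2_{n-k}/(n-k))^{1/2}$. The resulting Gram matrix is a white sample covariance matrix with sample size $n-k$. Call its eigenvalues $\lambda$.

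The event that all squared lengths are at least $1-n^{-1/3}$ is independent of $\nu$, and has probability at least $1/2$ for large $n$. On it, $\nu_j\le\tilde\lambda_j:=\lambda_j/(1-n^{-1/3})$. Hence
$$\pi_k^+(z)\le2P(\tilde\lambda_1>\tau)+2P\big(T_0^+(\tilde\lambda)>z\big).$$
Since $\tau\to\infty$, the first term is eventually smaller than $e^{-nz}$. The second is bounded by (12).

*Step 5: the function $\pi_k^-$.* Since $y=O(n)$, we have $d=O(\sqrt n)$ and $\binom pd=e^{o(n)}$. Moreover,
$$dh\le h^{1/2}\to0,\qquad \frac{y}{n(d+1)}\le\max\Big(\frac{h^{1/2}y}{n},\,n^{-1/2}\Big)\to0.$$
Thus $\eta\to0$. Apply (12) with $N=p-d$ and $\theta'_n=\theta(1-dh)$. ∎

### E. Proof of Theorem 3.6

(i) Proposition 3.4 and (6) give $\limsup_n\max_kq_k^\pm\le\beta$. All $o_P(1)$ terms below are uniform over $\mathcal P$.

Propositions 3.2(i) and 3.4, with window one, give $\hat\lambda_{r+1}\le x_++o_P(1)$. Hence, simultaneously for $r<k\le R$,
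$$T_k^-(\hat\lambda)\ge\min(k-r,w)\,J^-(\hat\lambda_{r+1})\ge\min(\Delta(k),wb)-o_P(1).\tag{13}$$

Next apply Propositions 3.2(ii) and 3.4 with window one, $y=n$, and a fixed $t\ge\theta$ in place of $\theta$. They show that $\hat\lambda_j\ge\rho(t)-o_P(1)$ whenever $\theta_j\ge t$. Choose $\bar t\ge\theta$ with $a(\bar t)\ge wb$. Using finite grids in $[\theta,\bar t]$, we obtain
$$J^+(\hat\lambda_j)\ge a(\min(\theta_j,\bar t))-o_P(1),\qquad \max(0,r-w)<j\le r.$$
Now $T_k^+\ge T^+_{\max(k,r-w)}$ and $a(\theta)>b$. So, simultaneously for $k<r$,
$$T_k^+(\hat\lambda)\ge\min(\Delta(k),wb)-o_P(1).\tag{14}$$

Since $wb>\beta$, with probability tending to one every $k\le R$ with $\Delta(k)>\beta+\varepsilon$ fails the corresponding test. The function $\Delta$ increases away from $r$, so all these values lie outside $[L,U]$.

(ii) Let $S_\perp$ be the compression of $S$ to the orthogonal complement of the loadings of $P_0$. Its dimension is $N=p-r_0$, and $dP_{\mathbf t}/dP_0=Z_{\mathbf t}(S_\perp)$.

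For (b), the spiked eigenvalue limits and (8) give $n^{-1}\log Z_{\mathbf t}\to\sum_ia(t_i)$ in $P_{\mathbf t}$-probability. Choose $\beta'$ with $\sum_ia(t_i)<\beta'<\beta$. Then
$$P_{\mathbf t}(r_0\notin\mathcal C)\le P_{\mathbf t}(Z_{\mathbf t}>e^{n\beta'})+e^{n\beta'}\alpha\to0.$$

For (a), the added components must respect the leverage bound. For fixed $k\ge1$, call a $k$-frame *good* if $\max_j\sum_iu_{ij}^2\le h/2$. By the spherical cap bound and A.4, a random frame fails to be good with probability at most $2pk\,e^{-Nh/(4k)}\to0$.

Let $Z_k^\circ$ be the integral $Z_{k,\theta}(S_\perp)$ restricted to good frames, and let $Z_0^\circ=1$. Adding a good frame with strengths $\theta$ gives a model in $\mathcal P$. Therefore
$$\mathbb E_0[Z_k^\circ;\ r_0+k\notin\mathcal C]\le\sup_{\mathcal P,\ \Psi=I}P(r\notin\mathcal C).\tag{15}$$

The ratio $Z_k^\circ/Z_{k,\theta}$ is the posterior probability of a good frame. Rotating $S_\perp$ rotates this posterior. Under any orthogonally invariant law of $S_\perp$, the ratio therefore has expectation equal to the prior probability of a good frame. Under any such law,
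$$Z_k^\circ/Z_{k,\theta}\to1\quad\text{in probability}.\tag{16}$$

Under $P_0$, the $\ell$ largest eigenvalues of $S_\perp$ tend to $x_+$. Lemma 3.3(ii) and (16) give $n^{-1}\log Z_\ell^\circ\to-\ell b$. For $\ell b<\beta'<\beta$, inequality (15) yields
$$P_0(r_0+\ell\notin\mathcal C)\le P_0(Z_\ell^\circ<e^{-n\beta'})+e^{n\beta'}\alpha\to0.\qquad∎$$

### F. Proof of Theorem 3.7

(i) The error bound is Theorem 3.5. Since $\Delta(k)\ge b$ for $k\ne r$, Theorem 3.6(i) shows that $[L,U]\subseteq\{r\}$ with probability tending to one when $\beta<b$. Together these give $P(L=U=r)\to1$ uniformly.

If $\beta>b$, Theorem 3.6(ii)(a) shows that a set with error at most $e^{-n\beta}$ contains $r_0+1$ with $P_0$-probability tending to one.

(ii) *Length.* Suppose $U\ge L+\ell$. Then $T_L^+<\ell c$ and $T_{L+\ell}^-\le T_U^-<\ell c$. The statistics $T_L^+$ and $T_{L+\ell}^-$ involve the same eigenvalues $\hat\lambda_{L+1},\dots,\hat\lambda_{L+\ell}$. Let $\bar x$ be the average of $\max(\hat\lambda_j,x_+)$ over these indices. Jensen's inequality gives $J^+(\bar x)<c$ and $J^-(\bar x)<c$. The first forces $\bar x<x_*$ and the second forces $\bar x>x_*$, a contradiction. So the interval always has at most $\ell$ elements.

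*Upper bound.* If $r\notin[L,U]$, then $T_r^+$ or $T_r^-$ exceeds $\ell c-1/n$. Apply Propositions 3.2 and 3.4 with $y=n\ell c$ and any fixed $z\in(0,\ell c)$, and then let $z\uparrow\ell c$. The error is at most $e^{-n\ell c+o(n)}$, uniformly over $\mathcal P$.

*Lower bound.* Use the notation of Section E with $r_0=0$. Let $t_*>\sqrt\gamma$ solve $\rho(t_*)=x_*$, and let $P_*$ have $\ell$ uniformly oriented components of strength $t_*$. This law is used only to change measure.

Under $P_*$, the $\ell$ largest eigenvalues tend to $x_*$. We have $G_{t_*}(x_*)=c$ and $G_\theta(x_*)=0$. By Lemma 3.3(ii) and (16), in $P_*$-probability,
$$n^{-1}\log Z_{\ell,t_*}\to\ell c,\qquad n^{-1}\log Z_k^\circ\to0\quad(0\le k\le\ell).$$

A set $\mathcal C$ with at most $\ell$ elements omits one of $0,\dots,\ell$. For each $n$, some such $k$ therefore has $P_*(k\notin\mathcal C)\ge1/(\ell+1)$. By (15), for every $\varepsilon>0$,
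$$\sup_{\mathcal P,\ \Psi=I}P(r\notin\mathcal C)\ge\mathbb E_*\Big[\frac{Z_k^\circ}{Z_{\ell,t_*}};\ k\notin\mathcal C\Big]\ge e^{-n(\ell c+\varepsilon)}\Big(\frac1{\ell+1}-o(1)\Big).$$
The $o(1)$ term does not depend on $\mathcal C$, which completes the proof. ∎

## References

1. C. Jha and I. Barnett (2022). Confidence intervals for the number of components in factor analysis and principal component analysis via subsampling. arXiv:2205.04945.
2. J. Bai and S. Ng (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.
3. E. Dobriban and A. B. Owen (2019). Deterministic parallel analysis: an improved method for selecting factors and principal components. *J. R. Stat. Soc. B* 81.
4. J. Fan, J. Guo, and S. Zheng (2022). Estimating number of factors by adjusted eigenvalues thresholding. *J. Amer. Statist. Assoc.* 117.
5. B. Landa and Y. Kluger (2023). The Dyson Equalizer: adaptive noise stabilization for low-rank signal detection and recovery. arXiv:2306.11263.
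6. Y. Wei, J. Hu, and Z. Bai (2025). Edgeworth corrections for spiked eigenvalues of non-Gaussian sample covariance matrices with applications. arXiv:2507.09584.
7. X. Ding, Y. Hu, and J. Xie (2026). Bias-corrected multiplier bootstrap inference for spectral edges of large covariance matrices. arXiv:2607.08089.
8. C. Jha (2026). Nonparametric identification of latent dimension under heavy-tailed and mixed-signals. arXiv:2610.00588.
9. A. Onatski (2009). Testing hypotheses about the number of factors in large factor models. *Econometrica* 77.
10. Y. Choi, J. Taylor, and R. Tibshirani (2017). Selecting the number of principal components: estimation of the true rank of a noisy matrix. *Ann. Statist.* 45.
11. D. Hong, Y. Sheng, and E. Dobriban (2020). Selecting the number of components in PCA via random signflips. arXiv:2012.02985.
12. Z. T. Ke, Y. Ma, and X. Lin (2023). Estimation of the number of spiked eigenvalues in a covariance matrix by bulk eigenvalue matching analysis. *J. Amer. Statist. Assoc.* 118.
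13. P. Bianchi, M. Debbah, M. Maïda, and J. Najim (2011). Performance of statistical tests for single-source detection using random matrix theory. *IEEE Trans. Inform. Theory* 57.
14. A. Guionnet and M. Maïda (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222.
15. A. Guionnet and J. Husson (2022). Asymptotics of k dimensional spherical integrals and applications. *ALEA* 19.
16. J. Husson and J. Ko (2022). Spherical integrals of sublinear rank. arXiv:2208.03642.
17. A. Onatski, M. J. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.
18. L. Finesso, C.-C. Liu, and P. Narayan (1996). The optimal error exponent for Markov order estimation. *IEEE Trans. Inform. Theory* 42.
19. G. D. Forney (1968). Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Trans. Inform. Theory* 14.
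20. J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* 33.
21. K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.
22. A. Guionnet and O. Zeitouni (2000). Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* 5.
23. J. Baik and J. W. Silverstein (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97.
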